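\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Learning without Coordinates: Relational Knowledge Distillation Learns Linearly Separable Clusterings in Quasi-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

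\begin{document}
\maketitle

\begin{abstract}
Relational knowledge distillation (RKD) trains a student on the similarities that a teacher assigns to pairs of inputs. Existing theory shows that suitable global minimizers of the RKD loss cluster the data, provided that the student can represent the teacher's spectral embedding. It leaves open whether the clustering can be found efficiently.
We give an algorithm that replaces this proviso by linear separability of the $K$ classes in $\R^d$ with margin $\gamma$. It sees relations on independent pairs and no labels, and it works for every input distribution and for teachers of any dimension. If the teacher kernel is bounded by $B$, has spectral gap $\lambda$, and puts sufficiently little weight between classes, the algorithm reaches clustering error $\eps$ in time $d\,(\kappa/\gamma)^{O(\log\kappa)}$, where $\kappa=KB/(\lambda\eps)$. This is polynomial in $d$ and $1/\gamma$ for fixed $\kappa$, and quasi-polynomial in all parameters. The earlier methods that we know of take exponential time. In particular, multiclass linear classifiers with a margin can be learned from ``same or different'' labels in quasi-polynomial time.
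The proof rests on a polynomial inequality of logarithmic degree, which forces any student that is calibrated to the teacher to encode the classes. Finally, we show that the result cannot follow from supervised learnability alone: some problems that are easy from labels have statistical query complexity $2^{\Omega(K)}$ from pairwise relations.
\end{abstract}

\section{Introduction}

Pretrained models have become a cheaper source of supervision than human annotators, and knowledge distillation~\citep{hinton} is the usual way to draw on them. In \emph{relational knowledge distillation} (RKD)~\citep{park,liu}, the training signal is the similarity that the teacher assigns to two inputs. The same kind of supervision arises when an annotator says whether two items belong together without naming their classes.

Dong, Miller, Lei, and Ward~\citep{dong} asked what RKD learns and how efficiently. They viewed the teacher as a graph on the population, identified the minimizers of the RKD loss with spectral embeddings of that graph, and deduced bounds on the clustering error and the number of samples. Their analysis takes three things as given: the student class can represent the spectral embedding, a global minimizer of the loss is available, and that minimizer has a margin. The first is already a strong requirement. The spectral embedding is nearly constant on each class, so a linear student may classify perfectly and still be far from representing it. This leads to our main question:
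\begin{center}
\emph{If a linear classifier can learn the classes from labels, can they be learned efficiently from relations?}
\end{center}

\paragraph{(RKD learns separable clusterings in quasi-polynomial time.)}
We work in the sampling model of~\citep{dong}, where each example is a fresh pair of inputs with its teacher relation. For $K$ classes in $\R^d$ with margin $\gamma$, and a teacher kernel with bound $B$, spectral gap $\lambda$, and small inter-class weight, we obtain clustering error $\eps$ in time
\[
d\cdot(\kappa/\gamma)^{O(\log \kappa)},\qquad \kappa=\frac{KB}{\lambda\eps}
\]
(Theorem~\ref{thm:main}). After that, $K/\eps$ labels give classification error $O(\eps)$, whatever $d$ and $\gamma$ are. A special case is the learning of multiclass linear classifiers from same/different labels (Corollary~\ref{cor:same}).

The generic approaches are all exponential. Approximating the class indicators in a fixed kernel space costs $\exp(\widetilde O(1/\gamma))$~\citep{sss}. Searching for the linear map from teacher features to classes is exponential in $K$ and in the teacher's dimension. Polynomial threshold representations of the classes as intersections of halfspaces cost time exponential in $K$ or in $\gamma^{-1/2}$~\citep{ks}. To our knowledge, polynomial dependence on $1/\gamma$ is new even when $K=2$ and $B,\lambda,\eps$ are constants.

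The obstacle is that relations determine the teacher only up to a rotation. A supervised learner maps its scores into the probability simplex, for instance with a softmax. A relational student does not know where the simplex is. So we ask:
\begin{center}
\emph{What can a student enforce, without knowing the teacher's coordinates, that makes it learn the classes?}
\end{center}

\paragraph{(Low-degree calibration transfers the classes.)}
Using relations alone, a student can make its residual against the teacher uncorrelated with all low-degree polynomials of the input \emph{and of its own output} (Lemma~\ref{lem:cal}). This condition is invariant under rotations. Our main technical result is that logarithmic degree is enough (Lemma~\ref{lem:cert}). Such a student inherits every linearly separable labeling that can be read off the teacher linearly (Theorem~\ref{thm:probe}).

One might hope for a general reduction that does not use linear separability at all:
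\begin{center}
\emph{Are pairwise relations as useful as labels for every efficiently learnable problem?}
\end{center}

\paragraph{(Relations can be exponentially weaker than labels.)}
They are not. We exhibit problems that are solved with $O(K\log K)$ labels, but for which statistical query algorithms on pairs, including ours, need complexity $2^{\Omega(K)}$ (Theorem~\ref{thm:lower}).

\section{Related Works}

\paragraph{Relational knowledge distillation.}
Our setting is that of~\citep{dong}, whose analysis builds on the spectral theory of contrastive learning~\citep{haochen}. That work also observed that the rotation invariance of the RKD loss can ruin the predicted clustering, and excluded this by an assumption on the minimizer. Its guarantees cover general student classes and tolerate more inter-class weight than ours, but they do not address computation.

\paragraph{Learning from pairs.}
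For two classes, same/different labels lead to unbiased risk estimates and consistent methods~\citep{bao18,bao22}. For many classes, Hsu et al.~\citep{hsu} proposed a likelihood objective, which is nonconvex. Pairs from the same class are also the input to co-training~\citep{bm}. Binary linear separators can be co-trained in polynomial time when the views are independent given the label~\citep{bb}, or weakly dependent with centered data~\citep{bman}. A spectral gap implies neither condition. Results under expansion assume a learner that is never confidently wrong~\citep{bby}, or a global minimizer~\citep{wei}.

\paragraph{Calibration and rational approximation.}
Our training procedure is a form of multicalibration~\citep{hkrr}. Tests that are low-degree polynomials in the prediction were introduced in~\citep{gksz}, and polynomial kernels were used for multiclass calibration in~\citep{ghr}. Those works observe labels and keep their predictions in the simplex; neither is possible here. We use the random product features of~\citep{kk}, added one at a time as in cascade networks~\citep{fl}. Our polynomial inequality uses Newman's rational approximation of the sign function~\citep{newman} and the idea of clearing its denominators~\citep{brs,kos,ks}. The new ingredient is a skew-symmetric construction in which each pair of classes clears its own denominator. This removes a factor of $K$ from the degree.

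\section{Problem Setup}

\paragraph{Notations.}
We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $e_k$ for a standard basis vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a linear map. For a vector-valued function $g$, let $\|g\|_P^2=\E_{x\sim P}\|g(x)\|^2$. The \emph{weight} of a polynomial map is the sum of the absolute values of its coefficients. Constants in $O(\cdot)$ are absolute. Running time counts arithmetic operations on reals, including square roots.

\subsection{Linearly Separable Clusterings}

Let $P$ be an arbitrary distribution with support $\X$ in the unit ball of $\R^d$. As in~\citep{dong}, we take $\X$ to be finite; its size enters no bound. The ground truth is $y_*:\X\to[K]$, with one-hot encoding $\eb(x)=e_{y_*(x)}$.

\begin{assumption}[$\gamma$-margin]\label{ass:margin}
For some $\gamma\in(0,1]$, there are $w_1,\dots,w_K\in\R^d$ of norm at most $1/2$ such that $\ip{w_{y_*(x)}-w_l,x}\ge\gamma$ for all $x\in\X$ and all $l\ne y_*(x)$.
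\end{assumption}

\begin{definition}[Clustering error]
For $\hat y:\X\to[K]$, let $\err(\hat y)=\min_\pi P[\pi(\hat y(x))\ne y_*(x)]$, where $\pi$ ranges over the permutations of $[K]$.
\end{definition}

This is at least the clustering error of~\citep{dong}, which relabels each cluster by its majority class.

\subsection{Relational Knowledge Distillation}

A teacher is a map $\psi:\X\to\W$ into a Hilbert space, with kernel $k_\psi(x,x')=\ip{\psi(x),\psi(x')}$. The student receives independent examples
\[
\big(x,\ x',\ k_\psi(x,x')\big),\qquad (x,x')\sim P^2 .
\]
These are the data in the empirical RKD loss of~\citep{dong}. The model also reflects training with any loss that averages over pairs: whatever the batch size, the expected gradient of such a loss is an expectation over a single example of this form.

Define $(Lg)(x)=g(x)-\E_{x'}[k_\psi(x,x')g(x')]$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $L$.

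\begin{assumption}[Teacher graph]\label{ass:teacher}
The kernel is nonnegative, $\E_{x'}k_\psi(x,x')=1$ and $k_\psi(x,x)\le B$ for all $x$, and $\lambda_{K+1}\ge\lambda>0$. Every class has probability at least $1/(2B)$.
\end{assumption}

The first sentence describes the bounded graph-revealing kernel of~\citep{dong}. The second holds automatically if every class is nonempty and keeps at least half of its edge weight inside itself. Under this assumption $0\preceq L\preceq I$. We write
\[
\En(g)=\tfrac12\,\E\big[k_\psi(x,x')\|g(x)-g(x')\|^2\big],\qquad
\alpha=\En(\eb)=\E\big[k_\psi(x,x')\,\mathbf 1\{y_*(x)\ne y_*(x')\}\big]
\]
for the quadratic form of $L$ and the inter-class weight. The student knows $K,B,\lambda$, and $\gamma$.

\section{Relational Knowledge Distillation as Calibration}\label{sec:cal}

In this section the teacher is arbitrary, except that it is scaled so that $\|\psi(x)\|\le1$. Assumption~\ref{ass:teacher} is not used.

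\subsection{Calibration on Unlabeled Pairs}

The student is a residual network that grows by one random unit per round. Each new unit reads both the input and the current output.

\begin{algo}[Relational calibration]\label{alg}
Given a degree $\ell$ and $\tau\in(0,1)$, set $T=\lceil\tau^{-2}\rceil$ and $f_1\equiv0\in\R^T$. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*]
\item Let $z_t(x)=(1,x,f_t(x))/\sqrt3$. Draw fresh independent uniform sign vectors $\xi_1,\dots,\xi_\ell$ and put $\Phi_t(x)=\prod_{i=1}^\ell\ip{\xi_i,z_t(x)}$. Let $\phi_t$ be $\sqrt\tau\,\Phi_t$ clipped to $[-1,1]$.
\item Draw $\lceil 2T^4/\tau^5\rceil$ fresh examples. For $s\le t$, let $\widehat G_{st}=\widehat G_{ts}$ be the empirical mean of $\phi_s(x)\phi_t(x')k_\psi(x,x')$. Let $\hat c_t$ be the empirical mean of $\phi_t(x)f_t(x)$.
\item Compute the $t$-th column $v_t$ of the upper triangular Cholesky factor $V$ in $V^\top V=\widehat G+2\tau^2I$. This uses only the entries estimated so far. If the factorization fails, output $f\equiv0$.
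\item Let $f_{t+1}(x)$ be the projection of $f_t(x)+\phi_t(x)(v_t-\hat c_t)$ onto the unit ball.
\end{enumerate}
Output $f=f_t$ for a uniformly random $t\in[T]$.
\end{algo}

Step 3 builds a private coordinate system for the part of the teacher that the student has seen. The next lemma provides a map $J$ from these coordinates back to the teacher's. The student never learns $J$.

\begin{lemma}[Calibration from relations, proof in Appendix~\ref{apx:cal}]\label{lem:cal}
Algorithm~\ref{alg} uses $\tau^{-O(1)}$ examples and $O(d\ell\,\tau^{-O(1)})$ operations for $\tau\le1/2$. There is a linear map $J:\R^T\to\W$ with $\|J\|\le1$, depending on the run, such that with $z(x)=(1,x,f(x))/\sqrt3$,
\[
\E\,\Big\|\E_x\big[(\psi(x)-Jf(x))\otimes z(x)^{\otimes\ell}\big]\Big\|\le 11\cdot2^\ell\sqrt\tau .
\]
\end{lemma}

\subsection{From Calibration to Linear Probes}

The next lemma says that every wrong prediction $p$ of a one-hot label $e_y$ is exposed by one low-degree test. The test sees $p$ and the true scores $u$, but not $y$. Set
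\[
\Lambda=(\kappa/\gamma)^{\log_2\kappa}=\kappa^{\log_2(\kappa/\gamma)},\qquad
\mathcal D=\{(p,u)\in\R^K\times\R^K:\|p\|\le\kappa,\ \|u\|_\infty\le\tfrac12\}.
\]

\begin{lemma}[Low-degree certificate, proof in Appendix~\ref{apx:cert}]\label{lem:cert}
Let $\kappa\ge K$ and $\gamma\in(0,1]$. There is a polynomial map $F:\R^K\times\R^K\to\R^K$ such that
\begin{equation}\label{eq:cert}
\|e_y-p\|^2\le\ip{e_y-p,\,F(p,u)}+\frac1{2\kappa}
\end{equation}
whenever $(p,u)\in\mathcal D$ and $u_y-u_l\ge\gamma$ for all $l\ne y$. It can be chosen to have either
\begin{enumerate}[label=(\roman*)]
\item degree $O(\log(\kappa/\gamma))$ and weight $\Lambda^{O(1)}$; or
\item degree $\kappa^{O(1)}\log(2/\gamma)$, weight $(2/\gamma)^{\kappa^{O(1)}}$, and $\sup_{\mathcal D}\|F\|\le\kappa^{O(1)}/\gamma$.
\end{enumerate}
\end{lemma}

\begin{remark}[Why the degree is logarithmic]
If $p$ were known to lie in the simplex, $F=2u/\gamma$ would work. The difficulty is that $p$ may have negative entries. The main term of our test is $F_k=\sum_lp_l\Psi_{kl}$, with $\Psi_{kl}=-\Psi_{lk}$. Skew-symmetry gives $\ip{p,F}=0$, so this term contributes $\sum_{l\ne y}p_l\Psi_{yl}$ to~\eqref{eq:cert}. It is then essentially enough that $\Psi_{yl}$ have the sign of $p_l$. This is a condition on only three numbers: $p_y$, $p_l$, and $u_y-u_l$. A rational function of logarithmic degree meets it, and multiplying by its symmetric positive denominator preserves both the sign and the skew-symmetry.
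\end{remark}

Calibration makes the expectation of the inner product in~\eqref{eq:cert} small, which gives the following.

\begin{theorem}[Transfer of linear probes, proof in Appendix~\ref{apx:probe}]\label{thm:probe}
There is an absolute constant $C_0$ with the following property. Given $\kappa\ge2$ and $\gamma\in(0,1]$, choose either
\begin{enumerate}[label=(\roman*)]
\item $\zeta=\Lambda^{-C_0}$ and a budget $N=\Lambda^{O(1)}$; or
\item $\zeta=\gamma/\kappa^{C_0}$ and a budget $N=(2/\gamma)^{\kappa^{O(1)}}$.
\end{enumerate}
With suitable $\ell$ and $\tau$, Algorithm~\ref{alg} uses at most $N$ examples and $dN$ operations. Let $y_*$ be any labeling with $K\le\kappa$ classes that satisfies Assumption~\ref{ass:margin}. Suppose that a linear map $Q:\W\to\R^K$ has $\|Q\|\le\kappa$ and $\E_x\|Q\psi(x)-\eb(x)\|\le\zeta$. Then there is a matrix $Z$, depending on the run, with
\[
\|Z\|\le\|Q\|\qquad\text{and}\qquad \E\,\|Zf-\eb\|_P^2\le1/\kappa .
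\]
\end{theorem}

The algorithm does not depend on $y_*$ or $Q$, so one student serves all such labelings. The dimension of $\W$ plays no role. The theorem therefore also applies to relations taken from a wide hidden layer, a case raised in the closing section of~\citep{dong}.

\section{Computational and Label Efficiency of Relational Knowledge Distillation}\label{sec:main}

Under Assumption~\ref{ass:teacher}, averaging the labels over the teacher graph is a linear probe with error at most $2\alpha$. Theorem~\ref{thm:probe} thus places the class indicators close to the span of the student's outputs. One Laplacian-regularized least squares problem, followed by a nearest-center rule, then finds them without labels.

\begin{theorem}[Efficient clustering from relations, proof in Appendix~\ref{apx:main}]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that Assumptions~\ref{ass:margin} and~\ref{ass:teacher} hold, let $\eps\in(0,1)$, and put $\kappa=KB/(\lambda\eps)$. An algorithm that uses $N$ examples, $dN$ operations, and no labels outputs $\hat y:\X\to[K]$ with $\E\,\err(\hat y)\le\eps$, where
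\begin{enumerate}[label=(\roman*)]
\item $N=(\kappa/\gamma)^{O(\log\kappa)}$, provided that $\alpha\le(\gamma/\kappa)^{C\log\kappa}$;
\item $N=(2/\gamma)^{\kappa^{O(1)}}$, provided that $\alpha\le\gamma/\kappa^{C}$.
\end{enumerate}
\end{theorem}

Part (i) is quasi-polynomial in all parameters at once. For fixed $\kappa$, both parts are polynomial in $d$ and $1/\gamma$, and part (ii) tolerates inter-class weight of order $\gamma$. This is the same order as the adversarial label noise tolerated in the standard analysis of the hinge loss. Some restriction on $\alpha$ is to be expected. Even with labels, weakly learning a halfspace is hard under lattice assumptions once an $\exp(-\log^{1-c}d)$ fraction of them is corrupted~\citep{tiegel}.

When the teacher simply reports whether two inputs share a class, no condition on the class sizes is needed.

\begin{corollary}[Same/different labels, proof in Appendix~\ref{apx:cors}]\label{cor:same}
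Under Assumption~\ref{ass:margin} alone, independent examples $(x,x',\mathbf 1\{y_*(x)=y_*(x')\})$ suffice to reach $\E\,\err(\hat y)\le\eps$ in time
\[
d\cdot\Big(\frac K{\eps\gamma}\Big)^{O(\log(K/\eps))}.
\]
If each bit is flipped independently with a known probability $\sigma<1/2$, the cost grows by a factor $O((1-2\sigma)^{-2})$.
\end{corollary}

\begin{corollary}[Label complexity, proof in Appendix~\ref{apx:cors}]\label{cor:labels}
Let $\hat y$ come from Theorem~\ref{thm:main} or Corollary~\ref{cor:same}. Draw $n$ i.i.d.\ labeled samples and give each cluster the label of the first sample that falls in it. The expected classification error is at most $2\eps+K/(en)$.
\end{corollary}

\begin{remark}[A linear student]
The output $\hat y$ is an affine head on the deep network $f$, but it can be compressed. Run the algorithm with accuracy $\eps'=\eps\gamma/6$ and use $\hat y$ as pseudo-labels. A suitable permutation of the vectors $w_k/\gamma$ has multiclass hinge loss zero on correct pseudo-labels and at most $2/\gamma$ on the others. Minimizing this convex loss to accuracy $\eps/2$ over the ball of radius $\sqrt K/\gamma$ thus gives a \emph{linear} classifier with expected clustering error at most $\eps'+2\eps'/\gamma+\eps/2\le\eps$. The price is that $\kappa$ becomes $6\kappa/\gamma$, so part (i) remains quasi-polynomial.
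\end{remark}

\section{Pairwise Relations versus Labels}\label{sec:lower}

A \emph{pairwise statistical query} with tolerance $\tau$ asks for $\E\,q(x,x',k_\psi(x,x'))$ up to an additive error $\tau$, for a function $q$ with values in $[-1,1]$~\citep{kearns}. Our algorithms use the teacher only through such expectations. So does gradient descent with approximate population gradients on any pairwise loss with bounded gradients.

\begin{theorem}[Relations can be exponentially weaker, proof in Appendix~\ref{apx:lower}]\label{thm:lower}
For every $K$ divisible by $4$, there are a known distribution $P$ and a family of labelings with at most $K$ classes such that:
\begin{enumerate}[label=(\roman*)]
\item however the classes are named, the clustering can be recovered exactly in time $\mathrm{poly}(K)$ from $O(K\log K)$ labeled samples, with high probability, or from $O(K^2)$ statistical queries on labeled samples with tolerance $\Omega(1/K)$;
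\item every algorithm that makes at most $2^{K/16}$ pairwise statistical queries to the same/different teacher, with tolerance $2^{-K/16}$, has expected clustering error at least $1/2-O(2^{-K/16})$ on some member of the family.
\end{enumerate}
\end{theorem}

Thus no black-box simulation of a supervised statistical query learner can give Corollary~\ref{cor:same}. The geometric content of Lemma~\ref{lem:cert} is needed.

\begin{remark}[``Global'' and ``local'' relations]
Dong et al.\ describe RKD as global and augmentation consistency as local. In our proof, being global has a quantitative meaning: the kernel is positive semidefinite \emph{and} bounded by a moderate $B$, so that the classes have a probe of norm at most $\sqrt B$. An augmentation graph also has a positive semidefinite kernel, but typically with $B$ exponential in the dimension. Our theorem gives no useful bound in that case.
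\end{remark}

\section{Discussions, Limitations, and Future Directions}

We have shown that linearly separable classes can be recovered from pairwise relations in quasi-polynomial time on every input distribution. The student does not search for the unknown rotation during training. It enforces a rotation-invariant calibration condition, and the margin turns that condition into accuracy.

The result stops short of fully polynomial time, and we do not know whether the exponent $O(\log\kappa)$ is necessary. Nor do we know whether the running time of Theorem~\ref{thm:main}(i) can be combined with the noise tolerance of part (ii). Algorithm~\ref{alg} has large exponents, and we make no claim about gradient descent on a standard RKD loss.

The difficulty that we address comes from using one relation at a time. A learner that stores the relations among all pairs of a large sample can cluster that sample first and then train on the resulting labels. Intermediate forms of supervision deserve study. For example, the family in Theorem~\ref{thm:lower} becomes easy from the relations within triples, which suggests looking at the three-point losses of~\citep{park}.

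\appendix

\section{Proofs for Section~\ref{sec:cal}}

\subsection{Proof of Lemma~\ref{lem:cal}}\label{apx:cal}

Evaluating all the $f_s$ and $\phi_s$ at one input takes $O(T\ell(d+T))$ operations, which gives the stated cost. Define
\[
m_t=\E_x[\phi_t\psi],\qquad c_t=\E_x[\phi_tf_t],\qquad G_{st}=\ip{m_s,m_t}=\E\big[\phi_s(x)\phi_t(x')k_\psi(x,x')\big].
\]
Call round $t$ \emph{accurate} if $|\widehat G_{st}-G_{st}|\le\tau^2/T$ for all $s\le t$ and $\|\hat c_t-c_t\|\le\tau$. Given the past and the signs of round $t$, each estimate is an average of i.i.d.\ terms of norm at most one. By Chebyshev's inequality and a union bound, all rounds are accurate except with probability $\tau$.

We analyze an idealized run in which the estimates of any inaccurate round are replaced by their exact values. When the actual run differs from it, we take $J=0$, which adds at most $\tau$ to the bound.

\paragraph{The change of coordinates.}
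Since $\|\widehat G-G\|\le\tau^2$, the factorization succeeds and
\[
G+\tau^2I\preceq V^\top V\preceq G+3\tau^2I .
\]
Let $M:\R^T\to\W$ have columns $m_t$, so that $M^*M=G$, and set $J=MV^{-1}$. Then $J^*J=V^{-\top}GV^{-1}\preceq I$, and
\begin{equation}\label{eq:J}
Jv_t=m_t,\qquad \|v_t-J^*m_t\|=\|V^{-\top}(V^\top V-G)e_t\|\le3\tau .
\end{equation}
By induction, $f_t$ takes values in $\mathrm{span}(e_1,\dots,e_{t-1})$. As $V$ is upper triangular, the restriction of $J$ to this span depends only on the rounds before $t$. Hence the residual $\rho_t=\psi-Jf_t$ is independent of the signs drawn in round $t$. Also $\|\rho_t(x)\|\le2$.

\paragraph{Progress.}
Put $r_t=\E_x[\phi_t(J^*\psi-f_t)]=J^*m_t-c_t$ and $g_t=v_t-\hat c_t$. By~\eqref{eq:J}, $\|g_t-r_t\|\le4\tau$. The vector $J^*\psi(x)$ lies in the unit ball, so the projection in step 4 does not increase the distance to it. Using $|\phi_t|\le1$,
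\[
\|J^*\psi-f_{t+1}\|_P^2-\|J^*\psi-f_t\|_P^2\le-2\ip{r_t,g_t}+\|g_t\|^2\le-\|r_t\|^2+16\tau^2 .
\]
Summing over $t$ gives $\frac1T\sum_t\|r_t\|^2\le17\tau^2$ on every idealized run. By~\eqref{eq:J}, the vector $\E_x[\phi_t\rho_t]=J(v_t-c_t)$ has norm at most $\|r_t\|+3\tau$. Therefore
\begin{equation}\label{eq:avg}
\Big(\frac1T\sum_t\|\E_x[\phi_t\rho_t]\|^2\Big)^{1/2}\le8\tau .
\end{equation}

\paragraph{From one random unit to all polynomials.}
Write $\E_\xi$ for the expectation over the signs of round $t$, given the past. Then $\E_\xi[\Phi_t(x)\Phi_t(x')]=\ip{z_t(x),z_t(x')}^\ell$, so
\[
\big\|\E_x[\rho_t\otimes z_t^{\otimes\ell}]\big\|^2=\E_\xi\big\|\E_x[\Phi_t\rho_t]\big\|^2 .
\]
Clipping satisfies $|\Phi_t-\phi_t/\sqrt\tau|\le\sqrt\tau\,\Phi_t^2$. Moreover $\E_\xi\Phi_t(x)^4\le3^\ell$, because $\|z_t(x)\|\le1$. For uniformly random $t$, Minkowski's inequality and~\eqref{eq:avg} give
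\[
\Big(\E\big\|\E_x[\rho_t\otimes z_t^{\otimes\ell}]\big\|^2\Big)^{1/2}\le8\sqrt\tau+2\cdot3^{\ell/2}\sqrt\tau\le10\cdot2^\ell\sqrt\tau .
\]
Jensen's inequality and the contribution $\tau$ of inaccurate runs finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}\label{apx:cert}

We look for a certificate of the form
\[
F(p,u)=H(p,u)-2p+c\,\Big(1-\sum_kp_k\Big)\mathbf 1,\qquad c>0,
\]
where $\mathbf 1$ is the all-ones vector. After expanding, \eqref{eq:cert} becomes
\begin{equation}\label{eq:goal}
\ip{e_y-p,H}+c\,\Big(1-\sum_kp_k\Big)^2\ \ge\ 1-\|p\|^2-\frac1{2\kappa}.
\end{equation}
Let $\eta=1/(16\kappa^3)$. We distinguish three cases:
\begin{enumerate}[label=(\Alph*)]
\item $|1-\sum_kp_k|\ge\eta$;
\item $|p_l|\ge\eta$ for some $l\ne y$;
\item neither holds. Then $|p_y-1|\le K\eta$, and so $\big|1-\|p\|^2\big|\le4K\eta\le1/(4\kappa^2)$.
\end{enumerate}

\paragraph{The skew-symmetric construction.}
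Let $s_1,s_2:[-1,1]\to[-1,1]$ be odd functions. Let $D_1,D_2$ be even polynomials, nonnegative on $[-1,1]$, such that $D_1s_1$ and $D_2s_2$ are polynomials. Define the polynomials
\begin{align*}
\Psi(a,b,t)&=D_1(t)D_2(a)D_2(b)\Big[(1+s_1(t))\,s_2(b)-(1-s_1(t))\,s_2(a)\Big],\\
S_k(p,u)&=\sum_{l}p_l\,\Psi(p_k/\kappa,\ p_l/\kappa,\ u_k-u_l).
\end{align*}
We have $\Psi(b,a,-t)=-\Psi(a,b,t)$. Hence the term $l=k$ vanishes, $\ip{p,S}=0$, and
\[
\ip{e_y-p,S}=S_y .
\]
Suppose that, for some $R\ge1$ and $0<\delta\le\eta/\kappa$,
\begin{equation}\label{eq:signs}
s_1\ge\frac1R\ \text{ on }[\gamma,1],\qquad s_2\ge1-\frac1{2R}\ \text{ on }[\delta,1].
\end{equation}
The square bracket in $\Psi$ always lies in $[-2,2]$. If $t\ge\gamma$ and $|b|\ge\delta$, its product with $\operatorname{sign}(b)$ is at least
\[
(1+s_1(t))\Big(1-\frac1{2R}\Big)-(1-s_1(t))\ \ge\ \frac1R .
\]
Write $\omega_l=D_1(u_y-u_l)D_2(p_y/\kappa)D_2(p_l/\kappa)$. For $l\ne y$, it follows that
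\begin{equation}\label{eq:terms}
\text{the $l$-th term of }S_y\ \ge\
\begin{cases}
\omega_l|p_l|/R&\text{if }|p_l|\ge\kappa\delta,\\
-2\eta\,\omega_l&\text{otherwise.}
\end{cases}
\end{equation}

\paragraph{Proof of (i).}
For $r\ge2$ and integers $m,j\ge1$, consider the Newman-type functions
\[
U(t)=\prod_{i=0}^m(1+r^it)^{2j},\qquad D(t)=U(t)+U(-t),\qquad s(t)=\frac{U(t)-U(-t)}{D(t)} .
\]
The polynomial $D$ is even with nonnegative coefficients. So it is nondecreasing in $|t|$, and $D\ge2$. We also have $U(|t|)\le D(t)\le2U(|t|)$, and $s$ is odd with $|s|\le1$. If $r^{-m}\le t\le1$, then $r^it\in[1/r,1]$ for some $i$, and hence
\begin{equation}\label{eq:newman}
\frac{U(-t)}{U(t)}\le\Big(\frac{r-1}{r+1}\Big)^{2j}.
\end{equation}

Set $m_1=\lceil\log_2\kappa\rceil$ and $R=2\gamma^{-1/m_1}$. Let $U_1,D_1,s_1$ have parameters $(r,m,j)=(R,m_1,1)$. Since $R^{-m_1}\le\gamma$, the ratio in~\eqref{eq:newman} is at most $(R-1)/(R+1)$ on $[\gamma,1]$, so $s_1\ge1/R$ there. Since $R^{m_1}\le2\kappa/\gamma$,
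\[
D_1(1)\le2(4\kappa/\gamma)^{2m_1+2}=\Lambda^{O(1)}.
\]

Set $m_2=2m_1+\lceil\log_2(\kappa/\eta)\rceil=O(\log\kappa)$ and $\delta=2^{-m_2}$. Let $j$ be the least positive integer with
\[
9^j\ge4R\qquad\text{and}\qquad4^{jm_1^2}\ge3\kappa RD_1(1).
\]
Then $j=O(\log(\kappa/\gamma)/\log\kappa)$. Let $U_2,D_2,s_2$ have parameters $(2,m_2,j)$. By~\eqref{eq:newman}, $s_2\ge1-2\cdot9^{-j}$ on $[\delta,1]$, so~\eqref{eq:signs} holds. The polynomial $U_2$ has degree $2j(m_2+1)=O(\log(\kappa/\gamma))$ and weight $U_2(1)\le4^{j(m_2+1)^2}=\Lambda^{O(1)}$. Bounds of the same orders therefore hold for $S$.

We next show that one large coordinate outweighs all the negative terms in~\eqref{eq:terms}. As $\eta/\kappa\ge4^{m_1}\delta$, the ratio $(1+2^i\eta/\kappa)/(1+2^i\delta)$ is at least $1$ for every $i\le m_2$, and at least $2^{m_1}$ for the $m_1$ largest such $i$. Consequently
\[
2D_2(\eta/\kappa)\ \ge\ 2U_2(\eta/\kappa)\ \ge\ 2\cdot4^{jm_1^2}U_2(\delta)\ \ge\ 4^{jm_1^2}D_2(\delta).
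\]
In case (B), \eqref{eq:terms} now gives
\begin{align}
S_y&\ge D_2(p_y/\kappa)\Big[\frac{2\eta}RD_2(\eta/\kappa)-2\eta KD_1(1)D_2(\delta)\Big]\notag\\
&\ge\frac\eta R\,D_2(p_y/\kappa)D_2(\delta)\Big[4^{jm_1^2}-2\kappa RD_1(1)\Big]\ \ge\ \frac\eta R .\label{eq:B}
\end{align}

It remains to damp $S$ in case (C). Let $M_0=\Lambda^{O(1)}$, with $M_0\ge1$, bound $(R/\eta)\|S\|$ on $\mathcal D$. Put
\[
q=\lceil\log_\kappa(4\kappa M_0)\rceil=O(\log(\kappa/\gamma)),\qquad
H=\frac R\eta\,\big(4\kappa(1-\|p\|^2)\big)^{2q}\,S .
\]
Then $\ip{e_y-p,H}=H_y$. Let $M_1=\Lambda^{O(1)}$ bound $\|H\|$ on $\mathcal D$, and set $c=(M_1+1)/\eta^2$. The resulting $F$ has the claimed degree and weight. We verify~\eqref{eq:goal}.
\begin{enumerate}[label=(\Alph*)]
\item The left side is at least $-M_1+c\eta^2=1$.
\item By~\eqref{eq:B}, $H_y\ge(4\kappa(1-\|p\|^2))^{2q}\ge0$. If $1-\|p\|^2\ge1/(4\kappa)$, this is at least $1$. Otherwise the right side of~\eqref{eq:goal} is negative.
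\item Here $|H_y|\le\kappa^{-2q}M_0\le1/(4\kappa)$, while the right side is at most $-1/(4\kappa)$.
\end{enumerate}

\paragraph{Proof of (ii).}
Let $\beta=\gamma\eta/(4\kappa)$. For $0\le a<b\le1$, let $\chi_{a,b}(t)$ be the probability that a binomial variable with parameters $m$ and $(1+t)/2$ is at least $m(2+a+b)/4$. This polynomial has degree at most $m$ and weight at most $2^m$, and it maps $[-1,1]$ to $[0,1]$. By Hoeffding's inequality, for a suitable $m=O(\log(1/\beta)/(b-a)^2)$ it is at most $\beta$ on $[-1,a]$ and at least $1-\beta$ on $[b,1]$.

Take $R=1/\gamma$, $\delta=\eta/(2\kappa)$, and
\[
D_1=1,\qquad s_1(t)=t,\qquad D_2(t)=\chi_{\delta^2,4\delta^2}(t^2),\qquad s_2(t)=\chi_{0,\delta}(t)-\chi_{0,\delta}(-t).
\]
These satisfy~\eqref{eq:signs}. Let $h(a)=1-\chi_{4\delta^2,16\delta^2}(a^2/\kappa^2)$. On $[-\kappa,\kappa]$, it takes values in $[0,1]$, is at least $1/2$ for $|a|\le\eta$, and is at most $\beta$ for $|a|\ge2\eta$. Set
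\[
H_k=\frac4{\gamma\eta}S_k+2h(p_k),\qquad c=\eta^{-2}.
\]
The bounds on the degree and weight are immediate. The bound on $\sup_{\mathcal D}\|F\|$ follows from $|S_k|\le2\kappa^2$. The left side of~\eqref{eq:goal} equals
\[
\frac4{\gamma\eta}S_y+2h(p_y)-2\sum_kp_kh(p_k)+\eta^{-2}\Big(1-\sum_kp_k\Big)^2 .
\]
Expand $S_y$ into its terms. By~\eqref{eq:terms}, a negative one has $\omega_l\le\beta$. All negative terms in the last display thus have total size at most $8K\beta/\gamma+4K\eta\le1/(4\kappa)$. This settles case (C).

In the other two cases it suffices to find one term that is at least $1$. In case (A) it is the last term. In case (B) it is $2h(p_y)$ if $|p_y|\le\eta$. If instead $|p_y|>\eta$, then $\omega_l\ge1/4$ for the index $l$ in (B), and~\eqref{eq:terms} shows that the $l$-th term of $4S_y/(\gamma\eta)$ is at least $1$. \qed

\subsection{Proof of Theorem~\ref{thm:probe}}\label{apx:probe}

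Take $F$ from the corresponding part of Lemma~\ref{lem:cert}, and let $\ell$ be the bound on its degree. Take $J$ from Lemma~\ref{lem:cal}. Define
\[
Z=QJ,\qquad p(x)=Zf(x),\qquad u_k(x)=\ip{w_k,x}.
\]
Then $\|Z\|\le\|Q\|$, and~\eqref{eq:cert} applies at every $x$ with $y=y_*(x)$.

Each of $1$, $p_k(x)$, and $u_k(x)$ is a linear form in $z(x)$ of norm at most $2\kappa$. After padding each monomial of $F$ to degree $\ell$ with the constant $1$, we obtain tensors $a_k$ such that
\[
F_k(p(x),u(x))=\ip{a_k,z(x)^{\otimes\ell}},\qquad \sum_k\|a_k\|\le A .
\]
Here $A$ is $(2\kappa)^\ell$ times the bound on the weight of $F$. It is $\Lambda^{O(1)}$ in part (i) and $(2/\gamma)^{\kappa^{O(1)}}$ in part (ii). Note also that $\sup_{\mathcal D}\|F\|\le A$.

Write $\eb-p=(\eb-Q\psi)+Q(\psi-Jf)$ and average~\eqref{eq:cert} over $x$:
\[
\|\eb-Zf\|_P^2\le\frac1{2\kappa}+\zeta\sup_{\mathcal D}\|F\|+\kappa A\,\Big\|\E_x\big[(\psi-Jf)\otimes z^{\otimes\ell}\big]\Big\| .
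\]
For large enough $C_0$, the second term is at most $1/(4\kappa)$. With $\tau=(44\cdot2^\ell\kappa^2A)^{-2}$, Lemma~\ref{lem:cal} bounds the expectation of the third by $1/(4\kappa)$. The parameters $\ell$ and $\tau$ depend only on $\kappa$ and $\gamma$, and they give the stated budgets. \qed

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

We need two standard steps. A \emph{class function} is a function that is constant on each class.

\begin{lemma}[Variance within classes]\label{lem:poinc}
Under Assumption~\ref{ass:teacher}, let $g$ be vector-valued and let $\bar g$ be its orthogonal projection onto the class functions. Then
\[
\lambda\|g-\bar g\|_P^2\le2\En(g)+16B\alpha\|g\|_P^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $g$ is scalar and that $g^\perp=g-\bar g\ne0$. Every scalar class function $h$ satisfies $\En(h)\le2\alpha\max h^2\le4B\alpha\|h\|_P^2$. The class functions and $g^\perp$ span a space of dimension $K+1$, which contains a unit vector of energy at least $\lambda$. Since $\sqrt\En$ is a seminorm,
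\[
\sqrt\lambda\le\sqrt{4B\alpha}+\frac{\sqrt{\En(g^\perp)}}{\|g^\perp\|_P},\qquad
\sqrt{\En(g^\perp)}\le\sqrt{\En(g)}+\sqrt{4B\alpha}\,\|\bar g\|_P .
\]
Together these give $\sqrt\lambda\,\|g^\perp\|_P\le\sqrt{\En(g)}+\sqrt{8B\alpha}\,\|g\|_P$. Squaring proves the claim.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $h$ be vector-valued, let $\bar h$ be a class function, and let $\|Z\|\le\sqrt B$. Put
\[
\Xi=B\|h-\bar h\|_P^2+\|Zh-\eb\|_P^2 .
\]
From $h$ and $r=\lceil K/\eps\rceil$ fresh inputs, without knowing $\bar h$ or $Z$, one can construct $\hat y$ with $\E\,\err(\hat y)\le25(r+1)\Xi+\eps/e$.
\end{lemma}

\begin{proof}
Measure distances after applying $h$. Scan the $r$ inputs and keep one as a center if it is farther than $1/\sqrt B$ from all earlier centers, stopping at $K$ centers. Let $\hat y(x)$ be the index of the nearest center.

Call $x$ \emph{good} if $\|h(x)-\bar h(x)\|\le1/(4\sqrt B)$ and $\|Zh(x)-\eb(x)\|\le1/5$. By Markov's inequality, $x$ is good except with probability $25\Xi$. Two good points of the same class are within distance $1/(2\sqrt B)$. Two good points of different classes are at distance at least $(\sqrt2-2/5)/\sqrt B>1/\sqrt B$.

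Suppose that all $r$ inputs are good. Then each class among them gets exactly one center, and every good point of that class is assigned to it. The classes that were not sampled have expected total mass $\sum_k\pi_k(1-\pi_k)^r\le K/(er)$, where $\pi_k$ is the probability of class $k$. Adding the three sources of error proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa'=\kappa^c$ and $\theta=\sqrt{\kappa'}$, where the absolute constant $c$ is chosen at the end.

\emph{Step 1: the graph provides a probe.}
Let $Q$ have rows $\sqrt B\,\E_x[\psi(x)\mathbf 1\{y_*(x)=k\}]$. Their squared norms sum to $B(1-\alpha)$, so $\|Q\|\le\sqrt B$. For the scaled teacher $\psi/\sqrt B$,
\[
Q\psi(x)/\sqrt B=\E_{x'}[k_\psi(x,x')\,\eb(x')] .
\]
This is a probability vector whose expected $\ell_1$ distance from $\eb(x)$ is $2\alpha$. If $C$ is large enough in terms of $c$ and $C_0$, then $\alpha\le\theta^{-2}$ and Theorem~\ref{thm:probe} applies with parameter $\kappa'$. Within the stated budget, it yields $f$ and $Z$ such that
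\[
\|f(x)\|\le1,\qquad\|Z\|\le\sqrt B,\qquad \E\,\Delta\le\theta^{-2},\quad\text{where }\Delta=\|Zf-\eb\|_P^2 .
\]

\emph{Step 2: removing the variation within classes.}
Define
\[
\Sigma=\E[f(x)f(x)^\top],\qquad \Gamma=\tfrac12\,\E\big[k_\psi(x,x')(f(x)-f(x'))(f(x)-f(x'))^\top\big].
\]
Put $\Omega=\Sigma+\theta\Gamma+\theta^{-1}I$, $\Theta=\Sigma\Omega^{-1}$, and $h=\Theta f$. For every matrix $Y$, the matrix $X=Y\Theta$ minimizes
\[
\|Yf-Xf\|_P^2+\theta\,\En(Xf)+\theta^{-1}\|X\|_F^2 .
\]
Taking $Y=I$ and comparing with $X=0$ gives $\En(h)\le1/\theta$ and $\|h\|_P\le2$. By Lemma~\ref{lem:poinc},
\[
\|h-\bar h\|_P^2\le(2/\theta+64B\alpha)/\lambda .
\]
Taking $Y=Z$ and comparing with $X=Z$ gives
\[
\|Zf-Zh\|_P^2\le\theta\,\En(Zf)+KB/\theta\le2\theta(\alpha+\Delta)+KB/\theta ,
\]
where we used $\En(\eb)=\alpha$ and $L\preceq I$. The quantity $\Xi$ of Lemma~\ref{lem:round} therefore satisfies $\E\,\Xi\le\kappa^{O(1)}/\theta$, with an exponent that does not depend on $c$.

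\emph{Step 3: estimation and rounding.}
The algorithm computes $\widehat\Omega$ and $\widehat\Theta$ from empirical means $\widehat\Sigma,\widehat\Gamma\succeq0$ on fresh examples. Both $\Omega^{-1}$ and $\widehat\Omega^{-1}$ have norm at most $\theta$, so
\[
\|\widehat\Theta-\Theta\|=\big\|(\widehat\Sigma-\Sigma)\widehat\Omega^{-1}+\Sigma\widehat\Omega^{-1}(\Omega-\widehat\Omega)\Omega^{-1}\big\|\le2\theta^3\big(\|\widehat\Sigma-\Sigma\|+\|\widehat\Gamma-\Gamma\|\big).
\]
The averaged matrices have Frobenius norm at most $2B$. Hence $O(B^2\theta^7)$ examples give $\E\|\widehat\Theta-\Theta\|^2\le1/\theta$. Replacing $h$ by $\widehat\Theta f$ changes $\Xi$ to at most $2\Xi+4B\|\widehat\Theta-\Theta\|^2$. Lemma~\ref{lem:round} now gives
\[
\E\,\err(\hat y)\le\kappa^{O(1)-c/2}+\eps/e .
\]
Since $\kappa\ge1/\eps$, this is at most $\eps$ for a large enough absolute constant $c$.
\end{proof}

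\subsection{Proofs of Corollaries~\ref{cor:same} and~\ref{cor:labels}}\label{apx:cors}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
Here $\psi=\eb$, and $Q=I$ is an exact probe. Apply Theorem~\ref{thm:probe}(i) with $\kappa=(K/\eps)^c$. Since $\|f(x)\|\le1$ and $\|Z\|\le1$,
\[
\|f(x)-Z^\top\eb(x)\|^2\le2-2\ip{Zf(x),\eb(x)}\le2\|Zf(x)-\eb(x)\| .
\]
Use Lemma~\ref{lem:round} with $B=1$, $h=f$, and $\bar h=Z^\top\eb$. Then $\E\,\Xi\le3/\sqrt\kappa$, which suffices for a large constant $c$.

With random flips, replace each observed bit $b$ by $(b-\sigma)/(1-2\sigma)$. The estimates in Algorithm~\ref{alg} stay unbiased, and the bound on their variance grows by $(1-2\sigma)^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
The clusters that receive no labeled sample have expected total mass at most $K/(en)$. In any other cluster, the first labeled sample and a test point are independent draws from that cluster. If their labels differ, at least one of them lies outside the class matched to the cluster. These errors total at most $2\err(\hat y)$.
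\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{apx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=K/4$, and let $P$ be uniform on $[m]\times\mathbb Z_3\times\mathbb F_2^m$. For nonzero $s\in\mathbb F_2^m$, define $y_s(i,r,z)=(i,v)$, where $v=(v_0,v_1,v_2)\in\mathbb F_2^3$ is determined by
\[
v_r=1,\qquad v_{r+1}=\ip{s,z},\qquad v_0+v_1+v_2=s_i .
\]

(i) The points with first coordinate $i$ fall into three classes if $s_i=0$, namely $110,101,011$. They fall into four classes if $s_i=1$, namely $100,010,001,111$. Every class has probability at least $1/(6m)$. So $O(m\log m)$ labeled samples reveal all these counts with high probability, and the counts determine $s$. One statistical query for each index $i$ and each class name, with tolerance $1/(20m)$, does the same.

(ii) We use the orthogonality argument of~\citep{bfjkmr}. Let $k_s(x,x')=\mathbf 1\{y_s(x)=y_s(x')\}$. For fixed $(i,r,i',r')$, its average over $z,z'$ is
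\[
\bar k=\begin{cases}0&\text{if }i\ne i',\\ 1/2&\text{if }i=i'\text{ and }r=r',\\ 1/4&\text{if }i=i'\text{ and }r\ne r'.\end{cases}
\]
In the last case, exactly one vector $v$ of parity $s_i$ has $v_r=v_{r'}=1$, and each of the two points receives it with probability $1/2$. Thus $\bar k$ does not depend on $s$.

Let $\chi_s(z)=(-1)^{\ip{s,z}}$. For fixed $(i,r,i',r')$, the function $k_s-\bar k$ lies in the span of $\chi_s(z)$, $\chi_s(z')$, and $\chi_s(z)\chi_s(z')$. The functions $k_s-\bar k$ are therefore orthogonal in $L^2(P^2)$ for distinct $s$, and each has norm at most one.

Fix the algorithm's randomness. For a query $q$, write $q_b=q(\cdot,\cdot,b)$. The true answer is $\E[q_0+(q_1-q_0)k_s]$. Let the oracle return $\E[q_0+(q_1-q_0)\bar k]$ whenever this is within the tolerance $2^{-m/4}$. By Bessel's inequality, this fails for at most $4\cdot2^{m/2}$ values of $s$ per query. Hence, for all but an $O(2^{-m/4})$ fraction of the $s$, the algorithm sees the same $2^{m/4}$ answers and returns the same $\hat y$.

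Fix $(i,r)$, and let $g_a(z)=\mathbf 1\{\hat y(i,r,z)=a\}$ for $a\in[K]$. Each true class meets at most one of the two halves $\{\chi_s=\pm1\}$. Under any permutation, the accuracy of $\hat y$ conditioned on $(i,r)$ is thus at most $\frac12+\frac12\sum_a|\E_z[g_a\chi_s]|$. For uniformly random nonzero $s$, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\E_s\sum_a\big|\E_z[g_a\chi_s]\big|\le\Big(\frac K{2^m-1}\sum_a\E_zg_a^2\Big)^{1/2}=\sqrt{\frac K{2^m-1}} .
\]
The clustering error, averaged over $s$ and the algorithm's randomness, is therefore at least $1/2-O(2^{-m/4})$.
\end{proof}

\end{document}
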